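\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}

\title{\Large Exact max-$k$-cuts and isoperimetric sets in the Hamming scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the max-$k$-cut of graphs from the $q$-ary Hamming scheme in a range where the eigenvalue bound and the standard semidefinite programming bound are not tight. Let $q\equiv1\pmod k$ be sufficiently large in terms of $k$. We prove that the lexicographic $k$-cut is optimal in the distance-$j$ graph $H(d,q,j)$ for all $d$ and all $j\geq d-d/q+1$. This solves the max-cut problem for these graphs over every large alphabet.

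We also prove that a class of this cut has, for every $j$, at least as many pairs at distance less than $j$ as any other set of its size. At density $1/k$, this extends Lindsey's edge-isoperimetric theorem to all powers of the Hamming graph. We obtain the bisection width of these powers, and an optimal protocol for agreeing on a fair $k$-sided die from a $q$-ary symmetric source.
\end{abstract}

\section{Introduction}

A $k$-cut of a graph is a partition of its vertices into at most $k$ classes, and the max-$k$-cut is the largest possible number of edges between different classes. We study it for the graphs $H(d,q,j)$. Their vertices are the words in $[q]^d$, where $[q]=\{1,\dots,q\}$, and two words are adjacent if they differ in exactly $j$ positions.

Alon and Sudakov \cite{AS} computed the max-cut of many binary graphs $H(d,2,j)$, in order to show that the analysis of the Goemans--Williamson algorithm is tight. Van Dam and Sotirov \cite{DS} gave an eigenvalue bound for the max-$k$-cut and applied it to $H(d,q,j)$ with $j\geq d-(d-1)/q$. Assuming a conjecture on the smallest eigenvalue, they showed that the bound equals
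\begin{equation}\label{eigbound}
\frac{k-1}{2k}\,q^{d+1}(q-1)^{j-1}\binom{d-1}{j-1},
\end{equation}
that the Frieze--Jerrum semidefinite relaxation gives the same value for $k\leq q$, and that this value is attained for $k=q$. Brouwer, Cioab\u{a}, Ihringer, and McGinnis \cite{BCIM} proved the conjecture. By merging classes, one thus knows the max-$k$-cut whenever $k$ divides $q$. The remaining cases were left open, beginning with the max-cut for odd $q$. Related exact results for Kneser graphs are due to Poljak and Tuza \cite{PT} and to Das, Gan, and Sudakov \cite{DGS}.

The same divisibility issue occurs in isoperimetry. Lindsey \cite{L} proved that initial segments of the lexicographic order span the most edges in $H(d,q,1)$. For powers of this graph the problem is open, and optimal sets need not be nested, see Rashtchian and Raynaud \cite{RR}. Kahn, Kalai, and Linial \cite{KKL} solved it for half of the binary cube, where an optimal set depends on one coordinate. For odd $q$, a set of half size cannot depend on one coordinate. Likewise, Witsenhausen's bound \cite{W} on extracting a common unbiased bit from a symmetric source is attained by a single coordinate when $q$ is even. Chan, Mossel, and Neeman \cite{CMN} obtained asymptotically sharp exponents for extracting long strings over large alphabets.\\

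\noindent{\bf Main results and outline.}
In Section~\ref{sec:lex} we define the lexicographic $k$-cut for $q\equiv1\pmod k$ and state our two main theorems. Theorem~\ref{thm:cut} gives the exact max-$k$-cut of $H(d,q,j)$. Theorem~\ref{thm:iso} solves the edge-isoperimetric problem at density $1/k$ in all powers of the Hamming graph. Both require $q\geq q_0(k)$, where $q_0(k)$ does not depend on $d$ or $j$.

In Section~\ref{sec:bound} we deduce both theorems from a strengthening of the eigenvalue bound. In Section~\ref{sec:structure} we describe the sets that come close to the new bound: up to a linear function and a small error, they live in one slice of the cube. In Section~\ref{sec:proof} we show that the error costs more than it can gain, which proves the bound by induction on $d$. Section~\ref{sec:appl} contains the applications.

\section{The lexicographic cut}\label{sec:lex}

Throughout, $k\geq2$ is fixed, $q=km+1$, and $\alpha=1/k$, so that $q\alpha=m+\alpha$. Split the symbols $1,\dots,q-1$ into $k$ groups of size $m$. The \emph{lexicographic $k$-cut} assigns a word to the group of its first symbol different from $q$. The word $(q,\dots,q)$ is assigned arbitrarily. After a reordering of the alphabet, each class is an initial segment of the lexicographic order, of size $\lfloor q^d/k\rfloor$ or $\lceil q^d/k\rceil$.

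A \emph{slice} is a set $\{x:x_i=b\}$. In $H(d,q,j)$, any two slices of the first coordinate are joined by a regular bipartite graph with $q^{d-1}(q-1)^{j-1}\binom{d-1}{j-1}$ edges. Each word of the slice $x_1=q$ is separated from $(k-1)m$ of the other slices, and $\binom k2m^2+(k-1)m=\frac{k-1}{2k}(q^2-1)$. By induction, the lexicographic $k$-cut therefore has
\[
M_k(d,q,j)=\frac{k-1}{2k}\,(q^2-1)(q-1)^{j-1}\sum_{i=j}^dq^{i-1}\binom{i-1}{j-1}
\]
edges. For each $k$ there is a $q_0(k)$ for which the following two results hold.

\begin{thm}\label{thm:cut}
Let $q\geq q_0(k)$, $q\equiv1\pmod k$, and $d-d/q+1\leq j\leq d$. Then the max-$k$-cut of $H(d,q,j)$ equals $M_k(d,q,j)$.
\end{thm}

If $d\to\infty$ and $j/d\to\varepsilon>1-1/q$, then the ratio of $M_k(d,q,j)$ to \eqref{eigbound} tends to $\frac{q^2-1}{q(q-1+\varepsilon)}<1$.

\begin{thm}\label{thm:iso}
Let $q\geq q_0(k)$, $q\equiv1\pmod k$, and let $S\subseteq[q]^d$ have size $\lfloor q^d/k\rfloor$ or $\lceil q^d/k\rceil$. Then for every $j$, the set $S$ has at most as many pairs at distance less than $j$ as the initial lexicographic segment of the same size.

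If $k\leq4$, then the lexicographic $k$-cut is moreover a maximum $k$-cut for all nonnegative edge weights that are a nondecreasing function of the Hamming distance.
\end{thm}

\begin{example}{\em Other sizes.}\\
Unlike Lindsey's theorem, Theorem~\ref{thm:iso} needs a restriction on the size for every $q$. We use a family known from the diametric problem \cite{AK}. Let $u\geq q$ and $d\geq u+2$, and take the words with symbol $1$ in at least $u+1$ of the first $u+2$ positions. This set has diameter at most $d-u$ and size $(1+(u+2)(q-1))q^{d-u-2}>q^{d-u}$. The lexicographic segment of that size has larger diameter.
\end{example}

\section{Strengthening the eigenvalue bound}\label{sec:bound}

From now on $q$ is sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$. They may depend on $k$, but they are uniform in $d$, $j$, and the functions involved.

\subsection{The eigenspaces of the Hamming scheme}

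We give $[q]^n$ the uniform probability measure. We write $\|f\|$ for the $L^2$-norm and put $f^\circ=f-\E f$. A function is \emph{Boolean} if it takes values in $\{0,1\}$. The $i$th eigenspace of the scheme, called \emph{level} $i$, is spanned by the products of $i$ mean-zero functions of distinct coordinates. Let $f^{=i}$ be the projection of $f$ on it, and let $W_i(f)=\|f^{=i}\|^2$. Sums of these weights are denoted by $W_{\leq i}$ and $W_{\geq i}$. The \emph{degree} of $f$ is its highest nonzero level.

Let $T_uf(x)$ be the average of $f(y)$ over the words $y$ that agree with $x$ in exactly $u$ positions. Put $a=-1/(q-1)$, and let $N_i$ be the number of disagreements between $x$ and $y$ in the first $i$ positions. The eigenvalue of $T_u$ on level $i$ is $\E a^{N_i}$. Since $l$ given positions all agree with probability at most $(u/n)^l$, we have
\begin{equation}\label{Tu}
|\E a^{N_i}|\leq(u/n+|a|)^i.
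\end{equation}

We use the hypercontractive inequality of Oleszkiewicz \cite{O} and Wolff \cite{Wo}; its dual form is \cite[Thm.~4.1]{CMN}. It states that $\|\sum_i\tau^if^{=i}\|_K\leq\|f\|$ for $K>2$, where $\tau^2=\sinh(c/K)/\sinh(c-c/K)$ and $c=\log(q-1)$. Thus, for fixed $K$ and $f$ of degree at most $i$,
\begin{equation}\label{hyper}
\|f\|_K^2\leq\big((1+o(1))q^{1-2/K}\big)^i\|f\|^2.
\end{equation}
If $\delta$ is integer-valued, then $\E|\delta|^c\leq\|\delta\|^2$ for $0<c\leq2$. Applying H\"older's inequality and \eqref{hyper} to $W_{\leq i}(\delta)=\ip{\delta}{\sum_{l\leq i}\delta^{=l}}$ gives
\begin{equation}\label{level}
W_{\leq i}(\delta)\leq(1+o(1))^i\big(q^i\|\delta\|^2\big)^{1-2/K}\|\delta\|^2.
\end{equation}

\subsection{Two families of graphs}

Fix $j\geq2$ and write $t=d-j$. We treat two families of graphs $G_d$ on $[q]^d$, with $d\geq j$.
\begin{itemize}
\item[(E)] Words are adjacent at distance exactly $j$. Here we only allow $d$ with $s:=d-qt\geq q$, which is the range of Theorem~\ref{thm:cut}.
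\item[(C)] Words are adjacent at distance at least $j$.
\end{itemize}
In (E), lowering $d$ by one raises $s$ by $q-1$, so the condition is preserved.

Let $A_d$ be the adjacency matrix of $G_d$, with $A_{j-1}=0$. Splitting off the first coordinate gives
\begin{equation}\label{block}
A_d=I_q\otimes A_{d-1}+(J_q-I_q)\otimes B.
\end{equation}
Put $n_u=\binom{d-1}u(q-1)^{d-1-u}$. In (E) we have $B=n_tT_t$ and $A_{d-1}=n_{t-1}T_{t-1}$. In (C) we have $B=\sum_{u\leq t}n_uT_u$ and $A_{d-1}=\sum_{u<t}n_uT_u$.

Let $-\gamma_d$ be the eigenvalue of $A_d$ on level $1$. By \eqref{block}, $\gamma_d$ is the row sum of $B$ minus that of $A_{d-1}$. It equals $n_ts/j$ in (E) and $n_t$ in (C). The main parameter of the proof is $p=p_d=\gamma_{d-1}/\gamma_d$, given by
\[
p=\frac t{d-1}\cdot\frac{s+q-1}s\leq\frac2q\quad\text{in (E)},\qquad p=\frac t{d-1}\quad\text{in (C)}.
\]
In both families $t/(d-1)\leq p\leq2t/(d-1)$. We call $p$ \emph{small} if $p\leq(\log q)/q$. This always holds in (E), and it is preserved when $d$ is lowered. For $0\leq l\leq t$ let
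\[
w_l=\frac{\gamma_{d-l}-\gamma_{d-l-1}}{\gamma_d}=p_d\cdots p_{d-l+1}(1-p_{d-l}),
\]
and let $w_l=0$ for $l>t$. Then $w_0=1-p$ and $\sum_lw_l=1$. The $w_l$ are nonincreasing. This is clear in (E), and in (C) it follows from $\gamma_d-\gamma_{d-1}=\binom{d-2}{j-2}(q-1)^{j-1}$.

Put $R=B/\gamma_d$ and $R'=A_{d-1}/\gamma_d$. Both $R-T_t$ and $R'$ are nonnegative combinations of $T_0,\dots,T_t$, with the same sum of coefficients $r$. In (E) we have $r=(q-1)t/s\leq t$, and in (C) we have $r\leq\sum_{l=1}^t((q-1)t/j)^l$. Hence
\begin{equation}\label{mass}
1+r\leq(3\log q)^t\ \text{ if $p$ is small},\qquad r=O(qp)\ \text{ if }p\leq q^{-1.1}.
\end{equation}

Let $\lambda_i$ be the eigenvalue of $I+A_d/\gamma_d$ on level $i$, so $\lambda_1=0$, and define
\[
Q_d(f)=\sum_{i\geq2}\lambda_iW_i(f)=\Var f+\ip{f^\circ}{A_df^\circ}/\gamma_d.
\]
Let $D_d$ be the valency of $G_d$. A set whose indicator $g$ has mean $\mu$ is left by exactly
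\begin{equation}\label{edges}
q^d\big[(D_d+\gamma_d)\mu(1-\mu)-\gamma_dQ_d(g)\big]
\end{equation}
edges. The eigenvalue bound amounts to $Q_d(g)\geq0$, which we have to improve.

Write $f_b=f(b,\cdot)$ for $b\in[q]$. Subtracting from each $f_b$ its mean does not change $Q_d(f)$, so \eqref{block} gives
\begin{equation}\label{slices}
qQ_d(f)=\sum_b\big(\Var f_b+\ip{f_b^\circ}{R'f_b^\circ}\big)+\sum_{b\neq c}\ip{f_b^\circ}{Rf_c^\circ}.
\end{equation}
For $h$ on $[q]^{d-1}$, let $\hat h(x)=\one[x_1=q]\,h(x_2,\dots,x_d)$. Then
\begin{equation}\label{rec}
qQ_d(\hat h)=(1-p)\Var h+pQ_{d-1}(h).
\end{equation}
Terms multiplied by $p_j=0$ are always read as zero.

\begin{lem}\label{lem:eig}
\begin{itemize}
\item[\rm(i)] If $p$ is small, the eigenvalues of $T_t$, $R$, and $R'$ on level $i\geq1$ are at most $q^{-0.9i}$ in absolute value.
\item[\rm(ii)] We have $\lambda_i\geq(1-p)(1-a^{i-1})$ for $i\geq1$.
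\item[\rm(iii)] In {\rm(C)}, we have $\lambda_i\geq(1-a^2)(w_0+\dots+w_{i-2})$ for $i\geq2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\sigma_i=\lambda_i-1$, and let $\sigma_i'$ and $\lambda_i'$ refer to dimension $d-1$. By \eqref{block}, the eigenvalues of $R$ and $R'$ are $(\sigma_i-\sigma_{i+1})/q$ and $p\sigma_i'$, and
\[
\sigma_{i+1}=a\sigma_i+(1-a)p\sigma_i'.
\]
For small $p$, induction gives $|\sigma_i|\leq q^{-0.9(i-1)}$. Together with \eqref{Tu}, this proves (i). The recurrence also gives
\[
\lambda_{i+1}-(1-p)(1-a^i)=(1-a)p\sum_{l=2}^ia^{i-l}\lambda_l'.
\]
In (E) each $\lambda_l'$ in this sum is $1+o(1)$, which proves (ii) for that family.

In (C) we have $R-R'=T_t$, so $\lambda_{i+1}=\E(1-a^{N_i})$, where $N_i$ refers to $T_t$ on $[q]^{d-1}$. For $0\leq N\leq i$ we have $1-a^N\geq\frac Ni(1-a^i)$. Indeed, for $0<N<i$ this follows from $(N+1)(1-|a|^N)\geq N(1+|a|^{N+1})$. Since $\E N_i=(1-p)i$, we obtain (ii). Finally, $1-a^N\geq1-a^2$ for $N\geq1$, and $\Pr(N_i\geq1)=w_0+\dots+w_{i-1}$. This gives (iii).
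\end{proof}

\subsection{The new bound}

Given a mean $\mu$, we always write $\beta=q\mu-m=\alpha+q(\mu-\alpha)$. The indicator of a lexicographic class is $\ell+\hat h$, where $\ell$ has degree one and mean $m/q$, and $h$ is the indicator of a lexicographic class in $[q]^{d-1}$. By \eqref{rec}, its value of $Q_d$ is $U_d(\mu)$, where
\[
qU_d(\mu)=\sum_{l=0}^tw_lq^{-l}\beta_l(1-\beta_l),\qquad\beta_l=\alpha+q^l(\beta-\alpha).
\]
The polynomial $U_d$ is too steep to serve as an induction hypothesis, so we modify the parabolas. Let
\[
P^+(y)=\min\{\alpha,\max\{0,y(1-y)\}\},\qquad
P_d(y)=P^+(y)-\frac{\one[p_d\leq\frac12]}q\dist(y,[0,1]).
\]
Note that $P_d(y)=y(1-y)$ in a fixed neighborhood of $\alpha$. Define $\Phi_d$ by
\begin{equation}\label{Phi}
q\Phi_d(\mu)=\sum_{l=0}^tw_lq^{-l}P_{d-l}(\beta_l)=(1-p)P_d(\beta)+p\Phi_{d-1}(\beta).
\end{equation}
The properties of the $w_l$ show that $\Phi_d$ is $1$-Lipschitz, and that
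\begin{equation}\label{Phibound}
p\Phi_{d-1}(\beta)\leq(1-p)/q,\qquad p\Phi_{d-1}(\beta)\leq0\ \text{ if }|\beta-\alpha|\geq1/q.
\end{equation}

\begin{thm}\label{thm:bound}
Let $q\geq q_0(k)$. In both families, every Boolean $g$ on $[q]^d$ satisfies
\[
\Delta_d(g):=Q_d(g)-\Phi_d(\E g)\geq0.
\]
\end{thm}

We prove this in Section~\ref{sec:proof}. It implies the main theorems as follows.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Only $2\leq j\leq d$ needs proof, and we use (C). For the indicator $g$ of $S$ we have $|\mu-\alpha|\leq q^{-d}$. Since $t\leq d-2$, all $\beta_l$ with $l\leq t$ are within $1/q$ of $\alpha$. Thus $Q_d(g)\geq\Phi_d(\mu)=U_d(\mu)$. By \eqref{edges}, $S$ is left by at most as many edges of $G_d$ as the lexicographic segment. As $G_d$ is regular, the first statement follows.

For the second, note that $D_d+\gamma_d=q(D_{d-1}+\gamma_d)$ in both families, so $D_d+\gamma_d=\gamma_d\sum_lw_lq^{l+1}$. Hence \eqref{edges} becomes an \emph{affine} function of $\mu$ when $Q_d(g)$ is replaced by $U_d(\mu)$. Its sum over the $k$ classes of a cut is then the same for all cuts, and for the lexicographic cut the replacement changes nothing. Therefore
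\begin{equation}\label{affine}
\text{the lexicographic $k$-cut is maximum if $Q_d(g)\geq U_d(\E g)$ for all Boolean $g$.}
\end{equation}
For $k\leq4$ we have $P_d(y)\geq y(1-y)$ for all $y$, so $\Phi_d\geq U_d$ and \eqref{affine} applies. Every weight function in the theorem is a nonnegative combination of the complete graph and the graphs in (C). The lexicographic cut is maximum in each of them.
\end{proof}

For $k>4$, the cap at height $\alpha$ in $P^+$ may put $\Phi_d$ below $U_d$. The cap is used only in the case of Lemma~\ref{lem:cost} where $p$ is not small, and that case does not occur in (E). We therefore adopt the following convention.

\medskip
\noindent{\bf Convention.} {\em In family {\rm(E)} the cap is omitted, that is, $P^+(y)=\max\{0,y(1-y)\}$.}
\medskip

The stated properties of $P_d$ and $\Phi_d$ remain valid. We prove Theorem~\ref{thm:bound} in this stronger form.

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
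In (E) we now have $P_d(y)\geq y(1-y)$ for all $y$. So $Q_d(g)\geq\Phi_d(\E g)\geq U_d(\E g)$, and \eqref{affine} applies.
\end{proof}

\begin{example}{\em Other optimal cuts.}\\
Let $k=2$. Take all words with $x_1\leq m+1$ and $x_2\neq q$, together with a lexicographic half of the words with $x_1=1$ and $x_2=q$. The indicator of this set is $\one[x_1\leq m+1]-\one[x_2=q]$ plus the indicator of a lexicographic half of the slice $x_2=q$. By \eqref{rec} it also has $Q_d=U_d$, so it also gives a maximum cut. This explains why the function $\ell$ in Lemma~\ref{lem:structure} may depend on several coordinates.
\end{example}

\section{Sets that are close to the bound}\label{sec:structure}

\subsection{Clique inequalities}

A \emph{$\kappa$-clique} is a set of $q$ words that all agree in $\kappa$ positions and differ pairwise in every other position. Let $\psi(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. For an integer-valued random variable $Z$, with $z=\lfloor\E Z\rfloor$, we define the \emph{excess}
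\[
\exc(Z)=\E(Z-z)(Z-z-1)=\Var Z-\psi(\E Z).
\]
It is at least $\E\dist(Z,\{z,z+1\})^2$.

Let $g$ be Boolean, and let $Z$ be its sum over a uniformly random $0$-clique. Then $\E Z=m+\beta$ and $\Var Z=q\sum_{i\geq1}(1-a^{i-1})W_i(g)$. Lemma~\ref{lem:eig}(ii) and $P_d\leq\psi$ give an averaged form of the usual clique inequalities:
\begin{equation}\label{clique}
q\Delta_d(g)\geq(1-p)\exc(Z)-p\Phi_{d-1}(\beta).
\end{equation}
We call $g$ \emph{critical} if $|\beta-\alpha|\leq q^{-1/2}$ and $\Delta_d(g)\leq(1-p)q^{-2}$.

\begin{lem}\label{lem:critical}
\begin{itemize}
\item[\rm(i)] If $\Delta_d(g)<0$, then $d>j$ and $g$ is critical.
\item[\rm(ii)] If $p\leq\frac12$ and $g$ is not critical, then $\exc(Z)\leq4q\Delta_d(g)$.
\item[\rm(iii)] If $\frac14q^{-3/2}\leq p\leq\frac12$ and $\Delta_d(g)\leq q^{-5}$, then $g$ is critical.
\end{itemize}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from \eqref{clique} and \eqref{Phibound}. For (iii), suppose that $|\beta-\alpha|>q^{-1/2}$. All terms of $\Phi_{d-1}(\beta)$ are then nonpositive. Since $p_{d-1}\leq\frac12$, the first is at most $-(\sqrt q-1)/(2q^2)$. Now \eqref{clique} gives $\Delta_d(g)\geq q^{-4}/12$, a contradiction.
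\end{proof}

A small excess also controls averages over spheres.

\begin{lem}\label{lem:sphere}
Let $n\geq q/\log q$, $0\leq\kappa\leq u\leq n(\log q)/q$, and $\kappa\leq nq^{-3/2}$. Let $f:[q]^n\to\Z$ satisfy $\|f\|_\infty=O(1)$. Let $Z$ be the sum of $f$ over a uniformly random $\kappa$-clique whose words differ in the first position. Then $T_uf^\circ=f'+f''$, where $\|f'\|_\infty\leq q^{-0.4}$ and $\|f''\|^2\leq q^{-3.4}\exc(Z)$.
\end{lem}

\begin{proof}
Let $z=\lfloor\E Z\rfloor$, and let $C$ be uniform among all $\kappa$-cliques. If the words of $C$ differ in the first position, let $X(C)$ be $\sum_{y\in C}f(y)$ minus the nearest point of $\{z,z+1\}$. Otherwise let $X(C)=0$. Then $\E X^2\leq\exc(Z)$.

Take nonnegative integers $d_1,\dots,d_q=O(n/\sqrt q)$ with sum $n-\kappa$. Generate a word $x$ from $C$ as follows. Order the words of $C$ at random, and split the positions where they differ at random into classes of sizes $d_1,\dots,d_q$. Let $x$ copy the $v$th word on the $v$th class, and the common symbols elsewhere.

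The law of $(x,C)$ is invariant under the isometries of $[q]^n$. So $x$ is uniform, and given $x$, the $v$th word is uniform among the words with $\kappa+d_v$ agreements with $x$. Given $x$, the first position is common to $C$ with probability $\kappa/n\leq1/q$. Hence $\sum_vT_{\kappa+d_v}f(x)=z+O(1)+\E[X\mid x]$, and so
\begin{equation}\label{types}
\sum_vT_{\kappa+d_v}f^\circ(x)=O(1)+\E[X^\circ\mid x].
\end{equation}

Let $x'$ be generated from $C$ independently of $x$. Then $\|\E[X^\circ\mid x]\|^2\leq\theta\,\E X^2$, where $\theta$ is the largest nontrivial eigenvalue of the Markov chain $x\to x'$. On level $i$ this chain has eigenvalue $\E a^{N_i}$, where $N_i$ now counts disagreements of $x$ and $x'$. Since $\Pr(x_1=x_1')=\kappa/n+(1-\kappa/n)/q$, the eigenvalue on level $1$ is $\kappa/n$. On higher levels it is at most
\[
\Pr(N_2=0)+2|a|\Pr(x_1=x_1')+a^2\leq\frac{2\kappa}n+\frac{\max_vd_v}{q(n-\kappa-1)}+O(q^{-2}).
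\]
Thus $\theta=O(q^{-3/2})$.

Let $q'$ of the $d_v$ equal $u-\kappa$, let $\lceil\sqrt q\rceil$ others share the remaining positions as evenly as possible, and let the rest be zero. Then \eqref{types} becomes
\[
q'T_uf^\circ+(q-q'-\lceil\sqrt q\rceil)T_\kappa f^\circ=O(\sqrt q)+\E[X^\circ\mid x].
\]
Use this with $q'=0$ and with $q'=\lfloor q/(2\log q)\rfloor$, and eliminate $T_\kappa f^\circ$. This writes $T_uf^\circ$ as a function bounded by $O(q^{-1/2}\log q)$ plus a function of squared norm $O(q^{-7/2}\log^2q)\,\E X^2$.
\end{proof}

\subsection{The structure of critical sets}

The first step of the next proof is a Friedgut--Kalai--Naor theorem \cite{FKN} with constants independent of $q$. Results of this kind are known, see \cite{JOW}. We include a short proof of the form we need.

\begin{lem}\label{lem:structure}
Let $g$ be critical. After an isometry of $[q]^d$, we can write $g=\ell+\hat h+\delta$, where
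\begin{itemize}
\item $\ell$ is integer-valued, of degree at most one, with $\E\ell=m/q$ and $\|\ell\|_\infty=O(1)$;
\item $h$ is Boolean on $[q]^{d-1}$;
\item $\delta$ is integer-valued, $\eta:=q\|\delta\|^2=o(1)$, and $|\E h-\beta|\leq\eta$;
\item $\delta_q\geq0$ where $h=1$, and $\delta_q\leq0$ where $h=0$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:eig}(ii), \eqref{Phi}, and \eqref{Phibound},
\begin{equation}\label{W2}
qW_{\geq2}(g)\leq\alpha(1-\alpha)+o(1).
\end{equation}

\emph{Step 1: $g$ is close to a function of one coordinate.}
Write $g^{=0}+g^{=1}=L=\sum_iL_i(x_i)$. Since $g$ is integer-valued and $\|g-L\|^2=O(1/q)$, we have
\[
\prod_i|\E e^{2\pi\mathrm iL_i}|\geq\E\cos2\pi L\geq1-O(1/q).
\]
For an independent copy $L_i'$ of $L_i$, we have $1-|\E e^{2\pi\mathrm iL_i}|^2\geq8\,\E\dist(L_i-L_i',\Z)^2$. Fixing the best value of each $L_i'$ and rounding, we get integer-valued $\phi_i(x_i)$ with $\sum_i\Var(L_i-\phi_i)=O(1/q)$. Then $g-\sum_i\phi_i$ is integer-valued with variance $O(1/q)$. After adding a constant to $\phi_1$, it vanishes with probability $1-O(1/q)$.

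For $I\subseteq[d]$, let $\nu(I)$ be the probability that two independent copies of $\sum_{i\in I}\phi_i$ differ. Then $\nu(I)+\nu(I^c)\geq\nu([d])=2\alpha(1-\alpha)+o(1)$. The sumset of two $2$-element sets of integers is not contained in $\{0,1\}$, so
\[
\nu(I)\nu(I^c)\leq4\Pr\Big(\sum_i\phi_i\notin\{0,1\}\Big)=O(1/q).
\]
Take the least $i$ with $\nu([i])\geq\nu([d])/2$. It follows that $\nu([i]^c)$ and $\nu([i-1])$ are both $O(1/q)$. So $g$ agrees with a Boolean function $\ell_0$ of $x_i$ with probability $1-O(1/q)$. Put $f=g-\ell_0$. Then $|f|\leq1$, $\|f\|^2=O(1/q)$, and $W_{\geq2}(f)=W_{\geq2}(g)$.

\emph{Step 2: few slices carry level $1$ of $f$.}
Let $c_{ib}=\E[f\mid x_i=b]-\E f$, so that $\sum c_{ib}^2=qW_1(f)=O(1)$. Let $Y=\sum c_{ib}(\one[x_i=b]-1/q)$ and $v=\frac1q\sum c_{ib}^2$, where these two sums run over the pairs with $|c_{ib}|\leq q^{-0.1}$. Then $\ip fY=v$ and $\E Y^2\leq v$. Also, $Y$ is a sum of independent mean-zero terms bounded by $2q^{-0.1}$. By H\"older's inequality,
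\[
v^4\leq\|f\|^6\,\E Y^4\leq\|f\|^6(3v^2+4q^{-0.2}v),
\]
so $v=o(1/q)$. The other pairs give slices $H_1,\dots,H_N$ with $N=O(q^{0.2})$. Their pairwise intersections have total measure $O(q^{-1.6})$. With $\mu_i=\E[f\mid H_i]$, we get $qW_1(f)=\sum_i\mu_i^2+o(1)$.

\emph{Step 3: only one slice is fractional.}
Let $z_0$ be $q$ times the measure of the support of $f$ outside $\bigcup_iH_i$. Let $z_i=\dist(\mu_i,\Z)$, ordered so that $z_1\geq\dots\geq z_N$, with $z_1=0$ if $N=0$. By \eqref{W2} and Step~2,
\begin{equation}\label{chain}
\alpha(1-\alpha)+o(1)\geq z_0+\sum_{i=1}^N\Var(f\mid H_i)\geq z_0+\sum_{i=1}^Nz_i(1-z_i).
\end{equation}
On the other hand, $q\E f\equiv\beta\pmod1$ and $|q\E f-\sum_i\mu_i|\leq z_0+o(1)$. Since $\alpha\leq\frac12$, this gives $\sum_{i\geq0}z_i\geq\alpha-o(1)$. The right side of \eqref{chain} is therefore at least $(1-z_1)(\alpha-o(1))$, so $z_1\geq\alpha-o(1)$. Hence the term $z_1(1-z_1)$ accounts for all of \eqref{chain} up to $o(1)$, and
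\[
z_0+\exc(f\mid H_1)+\sum_{i\geq2}\Var(f\mid H_i)=o(1).
\]

Let $e_1=\lfloor\mu_1\rfloor$. For $i\geq2$, let $e_i$ be an integer nearest to $\mu_i$, so that $\E[(f-e_i)^2\mid H_i]\leq2\Var(f\mid H_i)$. Put $\ell=\ell_0+\sum_ie_i\one_{H_i}$. It is bounded by $O(1)$, because $\sum_i\mu_i^2=O(1)$. We may assume that $H_1=\{x_1=q\}$. Let $h$ be the restriction of $g-\ell$ to $H_1$, truncated to $[0,1]$, and let $\delta=g-\ell-\hat h$.

The sign condition holds by construction, and the last display gives $\eta=o(1)$. Finally, $q\E\ell+\E h+q\E\delta=m+\beta$, where $q\E\ell\in\Z$, $\E h\in[0,1]$, and $|q\E\delta|\leq\eta$. This forces $q\E\ell=m$ and $|\E h-\beta|\leq\eta$.
\end{proof}

\section{Proof of the bound}\label{sec:proof}

Put $\omega=\min\{1,q^{1.1}p\}$. If $p>0$ is small, then $p=o(\omega)$. If $p$ is not small, then we are in (C) and $\omega=1$. We prove Theorem~\ref{thm:bound} together with the following stability statement, by induction on $d$.

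\begin{prop}\label{prop:stab}
Let $d>j$, let $g$ be critical, and write $g=\ell+\hat h+\delta$ as in Lemma~\ref{lem:structure}. Let $Z_*$ be the sum of $g-\ell$ over a uniformly random $t$-clique whose words differ in the first position. Then
\[
q\Delta_d(g)\geq(1-\omega)\exc(Z_*)+\frac p2\Delta_{d-1}(h)+\frac\alpha4(\omega-p)\eta.
\]
\end{prop}

By Lemma~\ref{lem:critical}(i), Theorem~\ref{thm:bound} holds for $d=j$. For $d>j$ it follows from the proposition and the theorem in dimension $d-1$. So we assume both statements in all dimensions below $d$, and we prove the proposition. Its constants are fixed, so the $o(1)$ terms below do not accumulate during the induction.

The sum of a function $f$ over a random clique as in the proposition has variance
\[
V(f)=\sum_b\Var f_b+\sum_{b\neq c}\ip{f_b^\circ}{T_tf_c^\circ}.
\]
Let $\widetilde Q=qQ_d-(1-\omega)V$, and denote its bilinear form by the same symbol. Put
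\[
F(y)=(\omega-p)y(1-y)+p\Phi_{d-1}(y).
\]
We have $V(g-\ell)=\beta(1-\beta)+\exc(Z_*)$. By \eqref{rec}, $\widetilde Q(\hat h)=F(\E h)+p\Delta_{d-1}(h)$. Since $Q_d(g)=Q_d(\hat h+\delta)$, we obtain
\begin{equation}\label{main}
q\Delta_d(g)=(1-\omega)\exc(Z_*)+p\Delta_{d-1}(h)+\big[\widetilde Q(\delta)+F(\E h)-F(\beta)\big]+2\widetilde Q(\hat h,\delta).
\end{equation}
We estimate the bracket and the mixed term separately. We shall use $\sum_b\|\delta_b\|_1\leq\sum_b\|\delta_b\|^2=\eta$ and $\sum_b\|\delta_b\|\leq\sqrt{q\eta}$.

\subsection{The cost of the error}

\begin{lem}\label{lem:cost}
We have $\widetilde Q(\delta)-|F(\E h)-F(\beta)|\geq\frac\alpha2(\omega-p)\eta$.
\end{lem}

\begin{proof}
We may assume $\eta>0$. Recall that $\beta$ and $\E h$ are $\alpha+o(1)$ and differ by at most $\eta$.

Suppose first that $p$ is small. By \eqref{level} with $i=1$ and Lemma~\ref{lem:eig}(ii), $qQ_d(\delta)\geq(1-o(1))\eta$. If $\omega<1$, then \eqref{slices}, \eqref{Tu}, and \eqref{mass} give
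\[
|qQ_d(\delta)-V(\delta)|\leq r(p+|a|)q\eta=O(qp\eta)=o(\omega\eta).
\]
So $\widetilde Q(\delta)\geq(1-o(1))\omega\eta$, whether or not $\omega<1$. Since $\Phi_{d-1}$ is $1$-Lipschitz and $p=o(\omega)$, we have $|F(\E h)-F(\beta)|\leq(1-2\alpha+o(1))\omega\eta$. The claim follows.

Now suppose that $p$ is not small, so that $\omega-p=w_0$. Put $\eta_l=q^l\eta$, let $L\geq0$ be the largest index with $\eta_L\leq1$, and let
\[
w=\sum_{l\leq L}w_l,\qquad\Sigma=\sum_{l\leq L}w_l(1-\eta_l).
\]
We compare both terms with $\Sigma\eta$.

\emph{The first term.} Let $\varepsilon=\alpha/7$, and fix $K\geq4$ with $y^{1-2/K}\leq y+\varepsilon$ on $[0,1]$. Lemma~\ref{lem:eig}(iii) gives $Q_d(\delta)\geq(1-a^2)\sum_lw_lW_{\geq l+2}(\delta)$, and \eqref{level} gives
\[
W_{\leq l+1}(\delta)/\|\delta\|^2\leq(1+o(1))^{l+1}\eta_l^{1-2/K}.
\]
If $L\leq4/\varepsilon$, this is at most $\eta_l+\varepsilon+o(1)$ for all $l\leq L$. If $L>4/\varepsilon$, it is at most $(1+o(1))^{L+1}q^{-\varepsilon L/4}=o(1)$ for $l\leq(1-\varepsilon/2)L$. The remaining $l\leq L$ then have total weight at most $\varepsilon w$, because the $w_l$ are nonincreasing. In both cases
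\begin{equation}\label{cost}
\widetilde Q(\delta)=qQ_d(\delta)\geq\big(\Sigma-(\varepsilon+o(1))w\big)\eta.
\end{equation}

\emph{The second term.} Near $\alpha$ we have $F(y)=\sum_lw_lq^{-l}P_{d-l}(\alpha+q^l(y-\alpha))$. Let $l_0$ be the first index with $p_{d-l_0}\leq\frac12$. Then $\sum_{l\geq l_0}w_l=w_{l_0}/(1-p_{d-l_0})\leq2w_0$. So replacing every $P_{d-l}$ by $P^+$ changes $F(\E h)-F(\beta)$ by at most $2w_0\eta/q$.

On an interval of length $y\leq\frac12$, the function $P^+$ varies by at most $y(1-y)$. On any interval it varies by at most $\alpha$, and $\alpha\leq y(1-y)+\alpha y$ for $\frac12<y\leq1$. Hence the $l$th term of $F$ varies by at most
\[
w_l\eta\Big(\max\{0,1-\eta_l\}+\frac{\alpha\,\one[\eta_l>\frac12]}{\max\{1,\eta_l\}}\Big).
\]
These bounds sum to at most $(\Sigma+(\alpha+o(1))w_0)\eta$.

For most $l$ we can do better. Call $l$ \emph{good} if $l=0$, or if $0<l<L$ and $q^l|\beta-\alpha|\notin(q^{-1/2},2]$. At most two indices $l\leq L$ are not good, so the good ones have total weight $w'\geq\max\{w_0,w/3\}$. For good $l$ we have $\eta_l=o(1)$, and the two arguments of $P^+$ are either both $\alpha+o(1)$ or both outside $[0,1]$. The $l$th term then varies by at most $(1-2\alpha+o(1))w_l\eta$. Therefore
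\[
|F(\E h)-F(\beta)|\leq\big(\Sigma+(\alpha+o(1))w_0-(2\alpha-o(1))w'\big)\eta.
\]
Subtracting this from \eqref{cost} leaves at least $(\alpha-3\varepsilon-o(1))w'\eta\geq\frac\alpha2w_0\eta$.
\end{proof}

\subsection{The mixed term}

The function $Rh^\circ$ need not be small at every point, and $\delta$ could be supported where it is large. We show that $\Delta_{d-1}(h)$ pays for such points. Call a function on $[q]^{d-1}$ \emph{negligible} if it equals $f'+f''$ with $\|f'\|_\infty=o(1)$ and $\|f''\|^2\leq q^{-2.2}\Delta_{d-1}(h)$.

\begin{lem}\label{lem:field}
Let $p$ be small. Then $T_th^\circ$ is negligible. If $p\geq q^{-3/2}$, then so are $Rh^\circ$ and $R'h^\circ$.
\end{lem}

\begin{proof}
With $n=d-1$ we have $1\leq t\leq pn\leq n(\log q)/q$, as Lemma~\ref{lem:sphere} requires.

\emph{Case 1: $t=1$.} Here $p_{d-1}=0$. By \eqref{clique}, the sum of $h$ over a random $0$-clique has excess at most $q\Delta_{d-1}(h)$. Apply Lemma~\ref{lem:sphere} with $\kappa=0$ and $u\in\{0,1\}$. All three claims follow, since $1+r\leq3\log q$.

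\emph{Case 2: $t\geq2$ and $p<q^{-3/2}$.} If $h$ is not critical, use Lemma~\ref{lem:critical}(ii), and Lemma~\ref{lem:sphere} with $\kappa=0$ and $u=t$. If $h$ is critical, apply Proposition~\ref{prop:stab} in dimension $d-1$, where $q^{1.1}p_{d-1}\leq\frac12$. It gives a function $\ell'$ of degree at most one, bounded by $O(1)$, such that the sum of $h-\ell'$ over the corresponding $(t-1)$-clique has excess at most $2q\Delta_{d-1}(h)$. Lemma~\ref{lem:sphere} with $\kappa=t-1$ and $u=t$ shows that $T_t(h-\ell')^\circ$ is negligible. Also $\|T_t(\ell')^\circ\|_\infty=o(1)$ by Lemma~\ref{lem:eig}(i).

\emph{Case 3: $t\geq2$ and $p\geq q^{-3/2}$.} We decompose $h$ repeatedly. Let $M=\lfloor t/2\rfloor$, $h_0=h$, and $E_i=\Delta_{d-1-i}(h_i)$. For $i<M$ we have $p_{d-1-i}\geq p/4$. As long as $i<M$ and $E_i\leq q^{-5}$, the function $h_i$ is critical by Lemma~\ref{lem:critical}(iii). After an isometry of the remaining coordinates, Proposition~\ref{prop:stab} then gives
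\[
h_i=\ell_i+\hat h_{i+1}+\delta^{(i)},\qquad E_{i+1}\leq q^3E_i,\qquad\|\delta^{(i)}\|^2\leq qE_i\leq E_i^{1/4}.
\]
Stop at the first index $N$ with $N=M$ or $E_N>q^{-5}$. With $\chi_i=\one[x_1=\dots=x_i=q]$, we get
\[
h=\sum_{i<N}\chi_i\ell_i+\sum_{i<N}\chi_i\delta^{(i)}+\chi_Nh_N,
\]
where the factor next to $\chi_i$ depends only on the coordinates after the first $i$. Let $T$ be one of $T_t$, $R$, $R'$. We treat the three parts in turn.

The norm $\|f\|_*=\sum_l4^{-l}\|f^{=l}\|_\infty$ is submultiplicative for functions of disjoint sets of coordinates. So $\|\chi_i\|_*\leq2^{-i}$, and $\phi=\sum_{i<N}\chi_i\ell_i$ has $\|\phi\|_*=O(1)$. By Lemma~\ref{lem:eig}(i), $\|T\phi^\circ\|_\infty=O(q^{-0.9})$.

If $N=M$, the last part is also uniformly small. For $u\leq t$, both $T_u\chi_M$ and $\E\chi_M$ are at most $\max\{p,|a|\}^M\leq q^{-0.3t}$. By \eqref{mass},
\[
\|T(\chi_Mh_M)^\circ\|_\infty\leq(3q^{-0.3}\log q)^t=o(1).
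\]

Let $\xi$ be the middle part, with the last part added if $N<M$. Each $\|\chi_i\delta^{(i)}\|$ is at most $q^{-i/2}$, and also at most $q^{-i/2}(q^{3i}E_0)^{1/8}=q^{-i/8}E_0^{1/8}$. If $N<M$, then $q^{3N}E_0>q^{-5}$, so $\|\chi_Nh_N\|^8\leq q^{-4N}\leq q^5E_0$. Thus $\|\xi\|=O(1)$ and $\|\xi\|^8=O(q^5E_0)$. By Lemma~\ref{lem:eig}(i) and \eqref{hyper},
\[
\|T\xi^\circ\|_{30}\leq\sum_{i\geq1}q^{-0.9i}q^{i/2}\|\xi\|=O(q^{-0.4})\|\xi\|.
\]
The restriction of $T\xi^\circ$ to the set where $|T\xi^\circ|>q^{-0.1}$ therefore has squared norm at most $q^{2.8}\|T\xi^\circ\|_{30}^{30}=O(q^{-4}E_0)$. Hence $Th^\circ$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
By \eqref{main} and Lemma~\ref{lem:cost}, it suffices to show that
\begin{equation}\label{mixed}
\widetilde Q(\hat h,\delta)\geq-o(1)\big((\omega-p)\eta+p\Delta_{d-1}(h)\big).
\end{equation}
From \eqref{slices} we have
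\[
\widetilde Q(\hat h,\delta)=\omega\ip{\delta_q}{h^\circ}+\ip{\delta_q}{R'h^\circ}+\sum_{b\neq q}\ip{\delta_b}{(R-(1-\omega)T_t)h^\circ}.
\]

Let $p$ be small. The first term is nonnegative by the sign condition in Lemma~\ref{lem:structure}. Each of $R'h^\circ$ and $(R-(1-\omega)T_t)h^\circ$ is $\omega$ times a negligible function. For $\omega=1$ this is Lemma~\ref{lem:field}. For $\omega<1$ it holds because $T_th^\circ$ is negligible, while $R'h^\circ$ and $(R-T_t)h^\circ$ are bounded by $r=O(qp)=o(\omega)$. So the remaining terms have total absolute value at most
\[
o(\omega\eta)+\omega\sqrt{q\eta\cdot q^{-2.2}\Delta_{d-1}(h)}\leq o(\omega\eta)+q^{-0.05}\sqrt{\omega\eta\cdot p\Delta_{d-1}(h)}.
\]
This proves \eqref{mixed}.

If $p$ is not small, then $\omega=1$ and $R'=R-T_t$, so
\[
\widetilde Q(\hat h,\delta)=\ip{\delta_q}{h-T_th}+\sum_b\ip{\delta_b}{Rh^\circ}.
\]
The first term is nonnegative, since $0\leq T_th\leq1$. The matrix $\sum_un_uT_u$ is the all-ones matrix, so $Rh^\circ=-\sum_{u>t}(n_u/n_t)T_uh^\circ$. For $u\geq t$ we have
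\[
\frac{n_{u+1}}{n_u}\leq\frac{1-p}{p(q-1)}\leq\frac{2(1-p)}{\log q}.
\]
Thus $\|Rh^\circ\|_\infty=o(1-p)$, and \eqref{mixed} follows again.
\end{proof}

This completes the induction, and hence the proofs of Theorems~\ref{thm:bound}, \ref{thm:cut}, and~\ref{thm:iso}.

\section{Equipartitions and correlated sources}\label{sec:appl}

In this section $q\geq q_0(k)$ and $q\equiv1\pmod k$. Applying Theorem~\ref{thm:iso} to each class of a partition gives the following result.

\begin{cor}
Join two distinct words of $[q]^d$ if their distance is at most $u$, where $1\leq u\leq d$. The minimum number of edges between $k$ classes whose sizes differ by at most one is $\sum_{j=1}^uM_k(d,q,j)$.
\end{cor}

For $k=2$ this is the bisection width of every power of the Hamming graph. Summing Theorem~\ref{thm:iso} over $j$ also shows that lexicographic classes minimize the average distance among sets of their size.

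Next, let $x$ be a uniformly random infinite word over $[q]$. Obtain $y$ by replacing each symbol, independently with probability $\varepsilon\leq1-1/q$, by a uniformly random different symbol. Two parties see $x$ and $y$, respectively, and want to agree on a fair $k$-sided die without communicating.

\begin{cor}
Over all measurable $f$ and $f'$ such that $f(x)$ and $f'(y)$ are uniform on $[k]$,
\[
\min\Pr\big(f(x)\neq f'(y)\big)=\frac{k-1}k\cdot\frac{(q+1)\varepsilon}{q-1+\varepsilon}.
\]
The minimum is attained when both parties use the lexicographic $k$-cut.
\end{cor}

\begin{proof}
The joint law of $(x,y)$ is a positive semidefinite kernel. By the Cauchy--Schwarz inequality, as in \cite{CMN}, it suffices to show that a lexicographic class maximizes $\Pr(x,y\in S)$ over sets $S$ of measure $1/k$. Such a set can be approximated in measure by subsets of $[q]^d$ of size $\lfloor q^d/k\rfloor$. On $[q]^d$, the probability of a pair is a nonincreasing function of its distance, so Theorem~\ref{thm:iso} applies.

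The lexicographic outputs can differ only if the first disagreement of $x$ and $y$ is preceded by symbols $q$ alone. This has probability $q\varepsilon/(q-1+\varepsilon)$. In that event they differ with probability $(k-1)(q+1)/(kq)$, by the count in Section~\ref{sec:lex}.
\end{proof}

\section{Conclusion}

For large $q\equiv1\pmod k$, we determined the max-$k$-cut of $H(d,q,j)$ for all $j\geq d-d/q+1$. Together with \cite{DS,BCIM}, this settles the max-cut of these graphs over all large alphabets. The same bound solves the edge-isoperimetric problem at density $1/k$ in all powers of the Hamming graph.

Three things remain open. First, we have not computed $q_0(k)$, and the proof does not reach small alphabets. We conjecture that for $k=2$ both theorems hold for every odd $q\geq3$. Second, for each $d$, Theorem~\ref{thm:cut} omits at most one value of $j$ from the range $j\geq d-(d-1)/q$ of \cite{DS}, namely the smallest. Third, we do not treat residues of $q$ modulo $k$ other than $0$ and $1$, where several slices are left over to be shared among the classes.

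\end{document}
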